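\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\SER}{SER}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The codeword symbols in nonbinary polar codes can have exponentially different SERs under the SC decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Ye and Hu proved that the successive cancellation (SC) decoder gives the same symbol error rate (SER) to all codeword symbols of a polar code with kernel $\left[\begin{smallmatrix}1&0\\ \alpha&1\end{smallmatrix}\right]$ over $\Fq=\ff_p(\alpha)$, provided that the channel is symmetric under all translations and multiplications. We show that symmetry under translations and a subgroup $H\le\Fq^*$ guarantees this conclusion if and only if $\alpha^2\in H$. When $\alpha^2\notin H$, we construct a fixed channel with positive transition probabilities on which the polar code of length $n$ and dimension $\log_2n+1$ has SERs that differ by a factor $e^{\Omega(n)}$. For every $0<\beta<1/2$, unfreezing polylogarithmically many indices of suitable capacity-achieving polar codes gives a factor $e^{\Omega(n^\beta)}$. The exponents $1$ and $1/2$ are optimal for channels with positive transition probabilities. If $q=2^s\ge8$ and the symbols are sent bit by bit over any binary symmetric-output channel that is neither perfect nor useless, then unfreezing one index of suitable capacity-achieving polar codes gives a factor $e^{\Omega(n^{\beta\theta})}$, where $\theta>0.69$ and $\theta\to1$ as $q\to\infty$.
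\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan09} achieve the capacity of binary-input memoryless symmetric (BMS) channels with the successive cancellation (SC) decoder. Mori and Tanaka \cite{Mori14} extended them to all finite fields: the kernel $\left[\begin{smallmatrix}1&0\\ \alpha&1\end{smallmatrix}\right]$ with $\alpha\neq0$ polarizes every channel with input alphabet $\Fq$ exactly when $\ff_p(\alpha)=\Fq$.

With systematic encoding \cite{Arikan11}, the data are read from the decoded codeword, so the symbol error rate (SER) of each codeword position matters. Li, Ye and Hu \cite{LYH} proved that these SERs are all equal. As they point out, the binary case follows from an invariance of the SC decoder found by Geiselhart et al.\ \cite[Theorem~2]{Geiselhart21}. Their theorem over $\Fq$ makes two assumptions on the channel. The first is symmetry under translations, which is the usual definition of a symmetric channel \cite[Definition~9]{Mori14}. The second is symmetry under multiplication by every nonzero field element. It holds for the $q$-ary symmetric and erasure channels. However, it excludes a common use of nonbinary polar codes, in which each symbol is sent as a string of bits over a binary channel \cite{Mori14,Yuan18}.

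In this paper, we determine how far the second assumption can be weakened. Symmetry under multiplication by the single element $\alpha^2$ is enough, and no group of multipliers that omits $\alpha^2$ is enough. In particular, the SERs are equal on all translation-symmetric channels only if $\alpha=\pm1$. Hence, over a field that is not prime, no polarizing kernel of the above form has this property.

Our main contribution is to show that the failure can be as large as possible. On a fixed channel with positive transition probabilities, two SERs differ by a factor of at most $e^{O(n)}$, and of at most $\exp(n^{1/2+o(1)})$ if the rate is bounded away from zero. For every group of multipliers that omits $\alpha^2$, we construct a channel on which neither exponent can be lowered. The channel is built from a variant of intransitive dice \cite{Steinhaus59}. On this channel, a first wrong decision leaves the error in one half of the codeword with overwhelming probability. We also obtain stretched exponential ratios for bit-by-bit transmission over every nontrivial BMS channel when $q=2^s\ge8$. In both cases, the low-rate examples are polar codes chosen by the usual reliability rule, and the capacity-achieving examples are such codes with a few more indices unfrozen.

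Section~\ref{sect:2} fixes the notation and states the results, and Section~\ref{sect:3} proves them. Section~\ref{sect:4} compares them with \cite{LYH} and lists what remains open.

\section{Background and the main results}\label{sect:2}

Let $q=p^s$, and let $\alpha\in\Fq^*$ satisfy $\ff_p(\alpha)=\Fq$. Let $H$ be a subgroup of $\Fq^*$. We call a memoryless channel $W:\Fq\to\cY$ {\em symmetric} if for every $b\in\Fq$ there is a permutation $\sigma_b$ of $\cY$ with $W(\sigma_b(y)|x+b)=W(y|x)$. We call it {\em $H$-symmetric} if, in addition, for every $a\in H$ there is a permutation $\pi_a$ with $W(\pi_a(y)|ax)=W(y|x)$. The channels of \cite{LYH} are those with $H=\Fq^*$. For continuous outputs, sums over $\cY$ are read as integrals. For a symmetric channel $W$, let $I(W)$ be its capacity in $q$-ary units, and put
$$
Z_W(a)=\sum_y\sqrt{W(y|0)W(y|a)},\qquad \zeta(W)=\sum_{a\ne0}Z_W(a),\qquad z_{\min}(W)=\min_a Z_W(a).
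$$
Thus $\zeta(W)$ is $q-1$ times the Bhattacharyya parameter of \cite{Mori14}.

Let $n=2^m$ and $\bG_n=\left[\begin{smallmatrix}1&0\\ \alpha&1\end{smallmatrix}\right]^{\otimes m}$. A message $u_{[0:n-1]}$ is encoded as $x_{[0:n-1]}=u_{[0:n-1]}\bG_n$, and the symbols outside an information set $\cA\subseteq\{0,\dots,n-1\}$ are frozen. Given the likelihood functions $L_j(x)=W(y_j|x)$, define the metrics
\begin{equation}\label{eq:metric}
M_i(u_i|u_{[0:i-1]})=\sum_{u_{[i+1:n-1]}}\ \prod_{j=0}^{n-1}L_j(x_j).
\end{equation}
At each $i\in\cA$, the SC decoder picks a maximizer $\hat u_i$ of $M_i(\cdot|\hat u_{[0:i-1]})$, uniformly at random if there are several. It outputs $\hat x=\hat u\bG_n$, and $\SER_j=\bP(\hat x_j\ne x_j)$. We write $\SER_{\max}$ and $\SER_{\min}$ for the largest and the smallest of these numbers.

We write each index with $m$ binary digits, the most significant first, and $w(i)$ is the number of ones in $i$. The synthetic channel $W_i^{(n)}:u_i\mapsto(y_{[0:n-1]},u_{[0:i-1]})$ is obtained from $W$ by reading the digits of $i$ and applying the transform $V\mapsto V^-$ for a $0$ and $V\mapsto V^+$ for a $1$, where
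$$
V^-(y_0,y_1|u)=\frac1q\sum_vV(y_0|u+\alpha v)V(y_1|v),\qquad
V^+(y_0,y_1,u|v)=\frac1qV(y_0|u+\alpha v)V(y_1|v).
$$
Let $\zeta_i=\zeta(W_i^{(n)})$, and let $P_i$ be the maximum-likelihood error probability of $W_i^{(n)}$. An information set, or its code, is {\em standard} if $\zeta_i\le\zeta_j$ for all $i\in\cA$ and $j\notin\cA$. An example is $\cA_n(\delta)=\{i:\zeta_i\le\delta\}$. By \cite[Corollary~15 and Section~VII]{Mori14},
\begin{equation}\label{eq:rate}
|\cA_n(\delta_n)|/n\to I(W)\quad\text{if }\log(1/\delta_n)=\Theta(n^\beta)\text{ for some }0<\beta<1/2.
\end{equation}

The condition imposed on the information set in \cite{LYH} is the following:
\begin{equation}\label{eq:cond}
\cA\text{ is closed under changing a binary digit from $0$ to $1$.}
\end{equation}
Following \cite{Bardet16,Schurch16}, we call $\cA$ {\em decreasing} if it is also closed under changing two adjacent digits from $01$ to $10$. Theorem~1 of \cite{LYH} says that \eqref{eq:cond} implies equal SERs on every $\Fq^*$-symmetric channel. Our first result weakens the assumption on the channel.

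\begin{theorem}\label{thm:equal}
If $\alpha^2\in H$, then $\SER_0=\dots=\SER_{n-1}$ for every $H$-symmetric channel, every information set satisfying \eqref{eq:cond}, and all frozen values.
\end{theorem}

Our main result shows that no other subgroup will do.

\begin{theorem}\label{thm:main}
If $\alpha^2\notin H$, then there is an $H$-symmetric channel $W$ with a finite output alphabet, positive transition probabilities and $I(W)>0$ that has the following properties.

(a) There is $c>0$ such that, for all large $m$, the standard code of dimension $m+1$ satisfies
$$
\SER_j\le e^{-cn}\,\SER_i\qquad\text{for all } i<n/2\le j .
$$

(b) For every $0<\beta<1/2$ there are $c>0$ and decreasing information sets whose rates tend to $I(W)$, each obtained from a standard set by adding $(\log n)^{O(1)}$ indices, such that for all large $n$ the block error probability is at most $e^{-cn^\beta}$ and
$$
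\SER_j\le e^{-cn^\beta}\,\SER_{\max}\qquad\text{for all } j\ge n/2 .
$$
\end{theorem}

Next let $q=2^s$, and fix any basis of $\Fq$ over $\ff_2$. The {\em binary image channel} sends the $s$ coordinates of its input through independent copies of a BMS channel. It is symmetric.

\begin{theorem}\label{thm:image}
Let $q=2^s\ge8$, let $r$ be the multiplicative order of $\alpha$, and put $\theta=\log_2(2\cos(\pi/r))$. Let $W$ be the binary image channel of a BMS channel with Bhattacharyya parameter $0<z<1$.

(a) There is $c>0$ such that, for all large $m$ of a suitable parity, half of the symbols of the standard code with $\cA=\{n-3,n-2,n-1\}$ satisfy $\SER_j\le e^{-cn^\theta}\SER_{\max}$.

(b) For every $0<\beta<1/2$ there are $c>0$ and decreasing information sets whose rates tend to $I(W)$, each obtained from a standard set by adding one index, such that for all large $n$ the block error probability is at most $e^{-cn^\beta}$ and half of the symbols satisfy $\SER_j\le e^{-cn^{\beta\theta}}\SER_{\max}$.
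\end{theorem}

Here $r$ is odd and $r>s\ge3$. Hence $r\ge5$ and $\theta>0.69$, and $\theta\to1$ as $q\to\infty$. For a primitive $\alpha\in\ff_{256}$, we have $\theta>0.9998$. The last theorem shows that the exponents in Theorem~\ref{thm:main} are optimal, and that those in Theorem~\ref{thm:image} become optimal as $q$ grows.

\begin{theorem}\label{thm:limit}
Let $W$ be symmetric with $z_{\min}(W)>0$, let $\cA\ne\emptyset$ satisfy \eqref{eq:cond}, and put $d_{\min}=\min_{i\in\cA}2^{w(i)}$. Then
$$
\SER_{\min}\ge\tfrac14\,z_{\min}(W)^{2d_{\min}}.
$$
Hence, for fixed $W$, the ratio $\SER_{\max}/\SER_{\min}$ is at most $e^{O(n)}$. It is at most $\exp(n^{1/2+o(1)})$ if the rate is bounded away from zero.
\end{theorem}

\section{Proof of the main results}\label{sect:3}

\subsection{The all-zero codeword and a change of coordinates}

On a symmetric channel, the distribution of $\hat u-u$ does not depend on the message or on the frozen values. This is the argument of \cite[Section~VI]{Arikan09}, carried out over $\Fq$ in \cite[Lemma~2]{LYH}. With the multiplier there set to $1$, it uses only translations. We therefore assume that the all-zero message is sent.

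Let $\bF_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. The $(i,j)$ entry of $\bG_n$ is $\alpha^{w(i)-w(j)}$ times that of $\bF_n$. If we multiply $u_i$ by $\alpha^{w(i)}$ and $x_j$ by $\alpha^{w(j)}$, then the encoder becomes $x=u\bF_n$, and the likelihood functions become
\begin{equation}\label{eq:L}
L_j(x)=W(y_j|\alpha^{-w(j)}x).
\end{equation}
No error event changes. We use these coordinates unless stated otherwise.

Write $M_i(a)=M_i(a|0,\dots,0)$. By the same symmetry,
\begin{equation}\label{eq:zeta}
\zeta_i=\sum_{a\ne0}\bE\sqrt{M_i(a)/M_i(0)},\qquad\text{so}\qquad
\bP\Big(\max_{a\ne0}M_i(a)\ge K^{-2}M_i(0)\Big)\le K\zeta_i
\end{equation}
for every $K>0$. The block error probability lies between $\max_{i\in\cA}P_i$ and $\sum_{i\in\cA}\zeta_i$.

Our lower bounds use the classical two-point method \cite{SGB67}. Let $P,P'$ be distributions with $\Lambda=\sum\sqrt{PP'}>0$, and let $Q=\sqrt{PP'}/\Lambda$. The two error probabilities of any test between $P$ and $P'$ add up to at least $\sum\min(P,P')$, and
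\begin{equation}\label{eq:two}
\sum\min(P,P')\ge\frac{\Lambda^2}2,\qquad
\sum\min(P,P')=\Lambda\,\bE_Qe^{-|\log(P'/P)|/2}\ge\Lambda e^{-\bE_Q|\log(P'/P)|/2},
\end{equation}
by the inequalities of Cauchy--Schwarz and Jensen, respectively.

We also need the following familiar properties of the polar transforms. The Appendix verifies them in our setting.

\begin{lemma}\label{lm:basic}
Let $V$ be symmetric.

(i) $Z_{V^+}(a)=Z_V(a)Z_V(\alpha a)$ and $Z_{V^-}(a)\ge Z_V(a)$.

(ii) If $V'$ is obtained from $V$ by $k_+$ plus and $k_-$ minus transforms, and $3^{k_-}\zeta(V)\le1$, then $\zeta(V')\le(3^{k_-}\zeta(V))^{2^{k_+}}$.

(iii) $V^-$ is a degraded version of $V$, and $V$ is a degraded version of $V^+$. Up to a relabeling of outputs, $V^{-+}$ is obtained from $V^{+-}:u_2\mapsto(y_{[0:3]},u_0,u_1)$ by deleting $u_1$. Consequently, the changes $0\to1$ and $01\to10$ in the digits of $i$ do not increase $\zeta_i$, and $\cA_n(\delta)$ is decreasing.
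\end{lemma}

\subsection{Proof of Theorems~\ref{thm:equal} and~\ref{thm:limit}}

The next lemma is the invariance of \cite[Theorem~2]{Geiselhart21} and \cite[Lemma~6]{LYH}. We include the argument because we need it for arbitrary likelihood functions.

\begin{lemma}\label{lm:flip}
Let $\cA$ satisfy \eqref{eq:cond}, and let $\tau$ flip one fixed binary digit of each position. If the SC decoder for $\bF_n$ outputs $(\hat x_j)_j$ on input $(L_j)_j$, then its output on $(L_{\tau(j)})_j$ is distributed as $(\hat x_{\tau(j)})_j$.
\end{lemma}

\begin{proof}
Let $a\in\Fq^*$ and let $b$ be a codeword. By \eqref{eq:metric}, replacing every $L_j(x)$ with $L_j(ax+b_j)$ replaces the output with $a^{-1}(\hat x-b)$, in distribution.

The decoder first decodes a word $v$ of length $n/2$ from the functions $L_j^-(x)=\sum_{x'}L_j(x+x')L_{j+n/2}(x')$. It then decodes a word $v'$ from $L_j^+(x)=L_j(v_j+x)L_{j+n/2}(x)$, and outputs $(v+v',v')$. Exchanging the two halves turns $L_j^-(x)$ into $L_j^-(-x)$, and hence $v$ into $-v$. Then $L_j^+(x)$ turns into $L_j^+(x-v_j)$. By \eqref{eq:cond}, $v$ belongs to the second half-length code, so $v'$ turns into $v'+v$. The output is now $(v',v+v')$, as claimed. Flipping any other digit commutes with forming $L^-$ and $L^+$, so the remaining cases follow by induction on $m$.
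\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Put $L'_j(x)=L_{\tau(j)}(\alpha x)=W(y_{\tau(j)}|\alpha^{1-w(\tau(j))}x)$. The exponent of $\alpha$ here is $-w(j)$ or $2-w(j)$. Since $\alpha^2\in H$, the random functions $x\mapsto W(y|x)$ and $x\mapsto W(y|\alpha^2x)$ have the same distribution when $y\sim W(\cdot|0)$. Thus $(L'_j)_j$ and $(L_j)_j$ have the same distribution. By Lemma~\ref{lm:flip} and the first step of its proof, so do $(\alpha^{-1}\hat x_{\tau(j)})_j$ and $(\hat x_j)_j$. Therefore $\SER_j=\SER_{\tau(j)}$, and digit flips connect any two positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take $i\in\cA$ with $2^{w(i)}=d_{\min}$. Consider the rows of $\bF_n$ whose indices arise from $i$ by changing zeros to ones. They span all functions of the position that depend only on the digits where $i$ has a zero. So by \eqref{eq:cond}, every position $j$ lies in the support of a codeword of weight $d_{\min}$. The value of $\hat x_j$ gives a test between this codeword and zero, and \eqref{eq:two} yields $2\SER_j\ge z_{\min}(W)^{2d_{\min}}/2$. Finally, if $|\cA|\ge Rn$, then by Chebyshev's inequality $\cA$ contains an index with $w(i)\le m/2+\sqrt{m/R}$.
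\end{proof}

\subsection{From short codes to capacity-achieving codes}

We will interleave many copies of a short code and add the indices of a standard set. For $q>2$, the SC decoder does not decode interleaved copies independently, so we allow its decisions some slack. Given the channel output, we call a message that vanishes on the frozen indices {\em admissible} if
$$
M_i(u_i|u_{[0:i-1]})\ge\frac1{2q}\max_aM_i(a|u_{[0:i-1]})
$$
at every information index $i$. We use the same word for its codeword. The SC output is always admissible.

Let $\cB$ be an information set of length $n_0$, and let $J$ be a set of positions of this short code. Let $\psi$ be the probability that some admissible codeword is nonzero somewhere in $J$. Put $\zeta_{\cB}=\sum_{i\in\cB}\zeta_i$ and $P_{\cB}=\max_{i\in\cB}P_i$, both computed at length $n_0$. For $n=2^dn_0$, define
$$
\cB^*=\{0\le i<n:\lfloor i/2^d\rfloor\in\cB\}.
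$$
If $\cB$ is decreasing, then so is $\cB^*$.

\begin{lemma}\label{lm:embed}
Let $W$ be symmetric. Suppose that $W(y|x)\le\kappa W(y|x')$ for all $x,x',y$. Alternatively, suppose that $\cB$ is an interval ending at $n_0-1$, and put $\kappa=1$. Then the code with information set $\cA_n(\delta)\cup\cB^*$ satisfies $\SER_{\max}\ge P_{\cB}/n$, and
$$
\SER_j\le n\psi+2q^2n^3\zeta_{\cB}^2+n\kappa^{n_0}\delta\qquad\text{whenever }\lfloor j/2^d\rfloor\in J.
$$
\end{lemma}

\begin{proof}
For $i\in\cB$, the channel $W^{(n)}_{i2^d}$ is a degraded version of $W_i^{(n_0)}$. So the block error probability is at least $P_{\cB}$, which gives the first claim.

Split the message into $n_0$ consecutive blocks of length $2^d$, and let $v^{(i)}$ be block $i$ multiplied by $\bF_{2^d}$. The positions congruent to $k$ modulo $2^d$, which we call copy $k$, carry the word $(v^{(0)}_k,\dots,v_k^{(n_0-1)})\bF_{n_0}$. The copies are independent transmissions of length $n_0$, up to a scaling of all symbols of copy $k$ by $\alpha^{w(k)}$. Let $M_i^{(k)}$ denote the metrics of copy $k$.

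Call copy $k$ {\em noisy} if $M_i^{(k)}(a)\ge M_i^{(k)}(0)/(2q^2n)$ for some $i\in\cB$ and $a\ne0$. By \eqref{eq:zeta} and independence, two or more copies are noisy with probability at most $2q^2n^3\zeta_{\cB}^2$. Also, except with probability $n\kappa^{n_0}\delta$,
\begin{equation}\label{eq:robust}
M_i(a)<\kappa^{-2n_0}M_i(0)\qquad\text{for all }i\in\cA_n(\delta)\text{ and }a\neq0 .
\end{equation}
Assume \eqref{eq:robust}, and assume that no copy other than $k_0$ is noisy. We show by induction on $i$ that the decoded $v^{(i)}$ vanishes outside $k_0$, and that the decisions in copy $k_0$ obey the rules for an admissible message. A union bound over the copies then completes the proof.

Let $i\notin\cB$. The earlier decisions, padded with zeros, encode to a word supported on copy $k_0$. They therefore change each metric in block $i$ by a factor between $\kappa^{-n_0}$ and $\kappa^{n_0}$. In the interval case, this word is zero. By \eqref{eq:robust}, the whole block is decoded as zero.

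Let $i\in\cB$. Then the decoder makes successive maximum a posteriori decisions under the product distribution on $v^{(i)}$ whose $k$th factor is proportional to the current metric of copy $k$. This distribution is well defined: in the first case all likelihoods are positive, and in the interval case no frozen index follows a nonzero decision. The vectors that are nonzero outside $k_0$ have total mass less than $nq/(2q^2n)=1/(2q)$. On the other $q$ vectors, the first message symbol of the block equals $(-1)^{w(k_0)}v^{(i)}_{k_0}$. Hence the first decision selects a class of mass at least $1/q$ that contains exactly one of these $q$ vectors. That vector has mass greater than $1/(2q)$, which exceeds the mass of the rest of its class. All later decisions in the block therefore agree with it. The same lower bound on its mass shows that its entry at $k_0$ is an admissible decision.
\end{proof}

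By Lemma~\ref{lm:basic}(ii), if $3^d\zeta_{\cB}\le1$, then
\begin{equation}\label{eq:low}
\zeta(W^{(n)}_{i2^d+k})\le\big(3^d\zeta(W_i^{(n_0)})\big)^{2^{w(k)}}\qquad\text{for all }i\in\cB\text{ and }0\le k<2^d .
\end{equation}

\subsection{A channel built from intransitive dice}

Let $\varphi(x,x')=(x-x')/\sqrt{x+x'}$, with $\varphi(0,0)=0$. This function is continuous and antisymmetric on $[0,\infty)^2$. For distributions $\mu$ and $\mu'$, let $\varphi(\mu,\mu')$ be its mean under $\mu\times\mu'$.

\begin{lemma}\label{lm:dice}
For every $r\ge3$, there are finitely supported distributions $\mu_i$, $i\in\mathbb Z_r$, on $(0,\infty)$ such that $\varphi(\mu_i,\mu_{i-1})>0$ for all $i\in\mathbb Z_r$.
\end{lemma}

\begin{proof}
Let $A$ be the point mass at $1$. Let $B$ be uniform on $\{0,3\}$, and let $C$ have mass $7/10$ at $0$ and $3/10$ at $8$. Then
$$
\varphi(B,A)=\varphi(A,C)=0,\qquad 20\,\varphi(C,B)=3\sqrt8+15/\sqrt{11}-7\sqrt3>0.88 .
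$$
Move a little mass of $B$ from $0$ to $3$, and a little mass of $C$ from $8$ to $0$. All three quantities are now positive, and they stay positive when the atom $0$ is replaced with a small positive number. Put $\mu_0=A$ and $\mu_i=B+\frac{i-1}{r-2}(C-B)$ for $1\le i\le r-1$. For $2\le i\le r-1$, bilinearity gives $\varphi(\mu_i,\mu_{i-1})=\varphi(C,B)/(r-2)$.
\end{proof}

Now let $\alpha^2\notin H$. If also $\alpha^2\notin-H$, we replace $H$ with $H\cup-H$, which only strengthens Theorem~\ref{thm:main}. So we may assume that
\begin{equation}\label{eq:minus}
-1\in\langle\alpha\rangle H .
\end{equation}
Put $\gamma=-\alpha$. Since $\gamma^2\notin H$, the order $r$ of $\gamma$ in $\Fq^*/H$ is at least $3$. Choose $\iota:\Fq^*\to\mathbb Z_r$ that is constant on the cosets of $H$ and satisfies $\iota(\gamma e)=\iota(e)+1$.

The channel $W$ works as follows. It draws a state $S=(X_i)_{i\in\mathbb Z_r}$ with independent $X_i\sim\mu_i$. It then draws a noise symbol $\nu\in\Fq$ with
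$$
\bP(\nu=e\,|\,S)=\epsilon X_{\iota(e)}\qquad\text{for all }e\ne0 ,
$$
and outputs $(S,x+\nu)$. For small $\epsilon>0$, this is an $H$-symmetric channel with positive transition probabilities and positive capacity. We will impose finitely many smallness conditions on $\epsilon$, none of which depends on the code length, and then keep $\epsilon$ fixed.

Let $N=2^t$ with $t\ge1$, and let $n_0=2N$. Let $\cB$ consist of the $t+2$ indices with at most one zero digit. This set is decreasing. We have $\zeta(W)=O(\sqrt\epsilon)$ and $z_{\min}(W)=\Omega(\sqrt\epsilon)$, so we may assume that $(3\zeta(W))^2<z_{\min}(W)$. Lemma~\ref{lm:basic} then gives
\begin{equation}\label{eq:standard}
\zeta_i\le(3\zeta(W))^N<z_{\min}(W)^{N/2}\le\zeta_{i'}\qquad\text{for all }i\in\cB\text{ and }i'\notin\cB .
\end{equation}
Thus $\cB$ is the standard set of its size. Its first index is $N-1$, and the corresponding row of $\bF_{2N}$ is the indicator of the first half of the positions.

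We now study the event that $u_{N-1}$ is decoded as a fixed $u\ne0$. For $0\le j<N$, pair the positions $j$ and $j+N$. Let $\nu_j,\nu_j'$ be their noise symbols, and put $e_j=\alpha^{-w(j)}u$ and $T_j=\nu_j+\gamma\nu_j'$. Let $p_j$ be the conditional distribution of $T_j$ given the two states. By \eqref{eq:metric} and \eqref{eq:L},
$$
\frac{M_{N-1}(u)}{M_{N-1}(0)}=\prod_{j<N}R_j,\qquad\text{where } R_j=\frac{p_j(T_j-e_j)}{p_j(T_j)} .
$$
Put $\Lambda_u=\prod_j\bE\sqrt{R_j}$, so that $\zeta_{N-1}=\sum_{u\ne0}\Lambda_u$. Let $Q_u$ be the distribution with density $\Lambda_u^{-1}\prod_j\sqrt{R_j}$ with respect to $\bP$. The $N$ pairs are still independent under $Q_u$.

Call pair $j$ {\em regular} if $(\nu_j,\nu'_j)$ equals $(e_j,0)$, $(0,\gamma^{-1}e_j)$ or $(0,0)$. Its {\em vote} $\xi_j$ is $1$, $-1$ or $0$, respectively. An irregular pair has vote $0$.

\begin{lemma}\label{lm:vote}
There is $0<\eta<1$ such that $\bE_{Q_u}\xi_j\ge\eta$ for all small $\epsilon$. Moreover, the $Q_u$-probability that pair $j$ is irregular tends to $0$ as $\epsilon\to0$. Both statements are uniform in $t$, $j$ and $u$.
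\end{lemma}

\begin{proof}
Let $X$ be die number $\iota(e_j)$ at position $j$, and let $X'$ be die number $\iota(e_j)-1$ at position $j+N$. Then $p_j(0)=1-O(\epsilon)$, $p_j(e)=\Theta(\epsilon)$ for $e\neq0$, and $p_j(e_j)=\epsilon(X+X')+O(\epsilon^2)$. Hence the three regular patterns contribute
$$
\sqrt\epsilon\Big(\bE\frac{X}{\sqrt{X+X'}}+o(1)\Big),\qquad
\sqrt\epsilon\Big(\bE\frac{X'}{\sqrt{X+X'}}+o(1)\Big),\qquad \Theta(\sqrt\epsilon)
$$
to $\bE\sqrt{R_j}$. Any other pattern with one nonzero entry has probability $O(\epsilon)$ and $R_j=O(1)$. A pattern with two nonzero entries has probability $O(\epsilon^2)$ and $R_j=O(1/\epsilon)$. So the irregular patterns contribute $O(\epsilon)$. By Lemma~\ref{lm:dice}, the first contribution exceeds the second by $\Omega(\sqrt\epsilon)$. The estimates are uniform because they depend only on $e_j\in\Fq^*$.
\end{proof}

Thus every pair favors the first half as the location of the error. We need the next lemma to show that all later decisions respect this preference.

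\begin{lemma}\label{lm:sum}
Let $D$ and $D'$ be independent. Suppose that each is a sum of $k$ independent variables that take each of the values $-1,0,1$ with positive probability, take no other value, and have mean at least $\eta>0$. Then
$$
\bE\big(|D+D'|-|D-D'|\big)\ge2\eta^2k .
$$
\end{lemma}

\begin{proof}
We first show that $\bP(D=l)\ge\bP(D=-l)$ for $l>0$. Condition on the set of nonzero summands, and let $b$ be its size. The two events say that the set of positive summands has size $(b+l)/2$ or $(b-l)/2$. Inclusion defines a regular bipartite graph between the sets of these two sizes, and each set is at least as likely as any of its subsets. This proves the inequality.

It follows that $f(l)=\bP(D\ge l)-\bP(D\le-l)$ is nonincreasing for $l\ge1$, and $\sum_{l=1}^kf(l)=\bE D\ge\eta k$. Define $f'$ from $D'$ in the same way. Since $|D+D'|-|D-D'|=2\operatorname{sgn}(DD')\min(|D|,|D'|)$, the expectation in the lemma equals $2\sum_{l=1}^kf(l)f'(l)$. By Chebyshev's sum inequality, this is at least $2(\eta k)^2/k$.
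\end{proof}

For $i\ge N$, let $M_i^u(a)$ be the metric at index $i$ when $u_{N-1}=u$ and all other earlier symbols are zero. Let $\cE_u$ be the event that $M_i^u(a)\ge M_i^u(0)/(2q)$ for some $a\ne0$ and some $i\in\cB$ with $i\ge N$.

\begin{lemma}\label{lm:tilt}
If $\epsilon$ is small enough, then $Q_u(\cE_u)\le(t+1)e^{-\eta^4N/128}$ for all $t\ge1$ and $u\ne0$.
\end{lemma}

\begin{proof}
Put $\ell=\log(1/\epsilon)$ and $L_j^+(v)=L_j(u+v)L_{j+N}(v)$. Then $-\log L_j^+(v)=\ell c_j(v)+O(1)$, uniformly for small $\epsilon$. Here the cost $c_j(v)$ is the number of nonzero entries of
$$
(\nu_j-e_j-\alpha^{-w(j)}v,\ \ \nu_j'-\alpha^{-w(j)-1}v).
$$
For a regular pair,
\begin{equation}\label{eq:cost}
c_j(0)=1-\xi_j,\qquad c_j(-u)=1+\xi_j,\qquad c_j(v)=2\ \text{ for all other }v .
\end{equation}
For an irregular pair, these formulas are wrong by at most $2$. Let $U$ be the number of irregular pairs.

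Let $i$ have digits $1^{h+1}01^{t-h-1}$, where $0\le h<t$. Divide $\{0,\dots,N-1\}$ into $N/2^{h+1}$ groups according to the last $t-h-1$ digits. The preceding digit splits each group into two parts $G,G'$ of size $2^h$. In the second half of the codeword, row $i$ is the indicator of the parts $G$, and the later rows span all vectors that are constant on each group. Therefore
$$
M_i^u(a)=\prod_{\text{groups}}\ \sum_{v\in\Fq}\ \prod_{j\in G}L_j^+(a+v)\prod_{j\in G'}L_j^+(v).
$$
Let $D$ and $D'$ be the sums of the votes in $G$ and $G'$, and compute the costs by \eqref{eq:cost}. For $a=0$, the better of $v=0$ and $v=-u$ has total cost $2^{h+1}-|D+D'|$. For $a\ne0$, the two parts receive different values. If these are $0$ and $-u$ in some order, then the total cost is at least $2^{h+1}-|D-D'|$. Otherwise, it is at least $2^{h+1}$. Since each sum over $v$ is within a factor $q$ of its largest term, we obtain
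\begin{equation}\label{eq:margin}
\frac1\ell\log\frac{M_i^u(0)}{2q\,M_i^u(a)}\ \ge\ \Phi-4U-\frac{CN}\ell\qquad\text{for all }a\neq0,
\end{equation}
where $\Phi=\sum_{\text{groups}}(|D+D'|-|D-D'|)$ and $C$ does not depend on $\epsilon,t,h,u$. By Lemmas~\ref{lm:vote} and~\ref{lm:sum}, $\bE_{Q_u}\Phi\ge\eta^2N$. For the last index, $M_i^u(a)=\prod_jL_j^+(a)$. So \eqref{eq:margin} holds with $\Phi=2\sum_j\xi_j$, whose mean is also at least $\eta^2N$.

Choose $\epsilon$ so small that $4\bE_{Q_u}U+CN/\ell\le\eta^2N/2$. The right side of \eqref{eq:margin} then has mean at least $\eta^2N/2$. It is a function of $N$ independent pairs, and changing one pair changes it by at most $8$. By McDiarmid's inequality \cite{McDiarmid89}, such a function falls at least $x$ below its mean with probability at most $e^{-2x^2/(64N)}$. Take $x=\eta^2N/2$ and sum over the $t+1$ indices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

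Take $J=\{N,\dots,2N-1\}$ in the definition of $\psi$.

\begin{lemma}\label{lm:gap}
For every small enough fixed $\epsilon$ there is $c>0$ such that, for large $t$,
$$
\psi\le e^{-cN}\zeta_{N-1}\qquad\text{and}\qquad P_{N-1}\ge e^{-o(N)}\zeta_{N-1}.
$$
\end{lemma}

\begin{proof}
A codeword is nonzero on $J$ exactly when the second half of its message is nonzero. If such a message is admissible and $u_{N-1}=u\ne0$, then $\prod_jR_j\ge1/(2q)$ and $\cE_u$ occurs. The case $u=0$ is covered by \eqref{eq:zeta}. Hence
\begin{equation}\label{eq:psi}
\psi\le\sqrt{2q}\sum_{u\ne0}\Lambda_uQ_u(\cE_u)+\sqrt{2q}\sum_{i\in\cB,\,i\ge N}\zeta_i .
\end{equation}
Lemma~\ref{lm:tilt} bounds the first sum.

For the second sum, we claim that $Z_{W^{+-}}(a)<Z_{W^{-+}}(a)$ for all $a\ne0$. By Lemma~\ref{lm:basic}(iii) and the equality case of the Cauchy--Schwarz inequality, it is enough to find an output of length $4$ for which $M_2(a|0,u_1)/M_2(0|0,u_1)$ depends on $u_1$. Take an output with zero noise. The message $(0,u_1,u_2,v)$ has codeword $(u_1+u_2+v,u_1+v,u_2+v,v)$. For $(u_1,u_2)\in\{(0,a),(a,0),(a,a)\}$, its least weight over $v$ is $2$. So the ratio is $\Theta(\epsilon^2)$ for $u_1=0$ and $\Theta(1)$ for $u_1=a$. This proves the claim for small $\epsilon$.

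Let $\rho=\max_{a\neq0}Z_{W^{+-}}(a)/Z_{W^{-+}}(a)<1$. The index $N-1$ has digits $011^{t-1}$. By Lemma~\ref{lm:basic}(i), the index $i$ with digits $101^{t-1}$ satisfies $\zeta_i\le\rho^{N/2}\zeta_{N-1}$. By Lemma~\ref{lm:basic}(iii), so does every index in the second sum of \eqref{eq:psi}. This proves the bound on $\psi$.

The decision at index $N-1$ depends only on the states and on the combinations $y_j+\gamma y_{j+N}$ of the received field elements. These equal $T_j$ if $u_{N-1}=0$, and $T_j+e_j$ if $u_{N-1}=u$. Applying \eqref{eq:two} to this observation gives
$$
2P_{N-1}\ge\Lambda_u\exp\Big(-\tfrac12\bE_{Q_u}\Big|\sum_j\log R_j\Big|\Big).
$$
The mean of $\log R_j$ under $Q_u$ is a function $g(e_j)$ of $e_j$ alone. Exchanging the two hypotheses shows that $g(-e)=-g(e)$, and $g$ is constant on the cosets of $H$. By \eqref{eq:minus}, $g$ therefore sums to zero over $\langle\alpha\rangle u$. As $t\to\infty$, the numbers $w(j)$, $0\le j<N$, become equidistributed modulo the order of $\alpha$. So $\sum_j\log R_j$ has mean $o(N)$ and variance $O(N)$ under $Q_u$. It remains to choose $u$ with $\Lambda_u\ge\zeta_{N-1}/q$.
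\end{proof}

For part (a), let $n=2N$. Every position in the second half has SER at most $\psi$. If $\hat u_{N-1}\ne0$ and the second half of $\hat x$ is zero, then the entire first half is wrong. So every position in the first half has SER at least $P_{N-1}-\psi$, and Lemma~\ref{lm:gap} applies.

For part (b), take $t=\lfloor\beta m\rfloor$ and $d=m-t-1$, so that $N=\Theta(n^\beta)$ and $3^d\le n^2$. By Lemma~\ref{lm:basic} and \eqref{eq:standard}, we have $\log(1/\zeta_{N-1})=\Theta(N)$ and $\zeta_{\cB}\le(t+2)\zeta_{N-1}$, where $\zeta_{N-1}$ still refers to length $2N$. Let $\kappa$ bound the likelihood ratios of $W$, and put
$$
\delta=\kappa^{-2N}\zeta_{N-1}^2,\qquad \cA=\cA_n(\delta)\cup\cB^* .
$$
The set $\cA$ is decreasing, and $\log(1/\delta)=\Theta(n^\beta)$. By \eqref{eq:low}, there is a constant $w_0$ such that every index of $\cB^*$ with more than $w_0$ ones among its last $d$ digits already lies in $\cA_n(\delta)$. Hence at most $(t+2)(d+1)^{w_0}$ indices are added, and the rate tends to $I(W)$ by \eqref{eq:rate}. The block error probability is at most $n\delta+n3^d\zeta_{\cB}=e^{-\Omega(N)}$. Finally, Lemmas~\ref{lm:embed} and~\ref{lm:gap} give $\SER_{\max}\ge e^{-o(N)}\zeta_{N-1}$, and $\SER_j\le e^{-\Omega(N)}\zeta_{N-1}$ for all $j\ge n/2$. This proves Theorem~\ref{thm:main}.

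\subsection{Proof of Theorem~\ref{thm:image}}

We return to the original coordinates, and $r$ now denotes the order of $\alpha$. Let $\wt(a)$ be the number of ones in the binary image of $a$, so that $Z_W(a)=z^{\wt(a)}$. Put $\lambda=2\cos(\pi/r)$. Since $r\ge5$, we have $\sqrt2<\lambda<2$. The binary image of $a$ times the last row of $\bG_{2^t}$ has weight
$$
f_t(a)=\sum_{k=0}^t\binom tk\wt(\alpha^ka).
$$
Let $f_t^*=\min_{a\ne0}f_t(a)$, and note that $2^t\le f_t^*\le s2^t$.

\begin{lemma}\label{lm:fourier}
There is $0<c_0\le1$ such that, for all large $t$ of a suitable parity,
$$
f_t(a)+f_t(\alpha^ka)\ge2f_t^*+c_0\lambda^t\qquad\text{for all }a\ne0\text{ and }k\in\{1,2\}.
$$
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi\mathrm i/r}$ and $h_l(a)=\frac1r\sum_{k=0}^{r-1}\wt(\alpha^ka)\omega^{-kl}$. Fourier inversion gives $f_t(a)=\sum_{l\in\mathbb Z_r}h_l(a)(1+\omega^l)^t$. Since $1+\omega=\lambda e^{\pi\mathrm i/r}$ and $|1+\omega^l|<\lambda$ for $l\notin\{0,\pm1\}$,
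$$
f_t(a)=2^th_0(a)+\lambda^t(g_t(a)+o(1)),\qquad\text{where } g_t(a)=2\operatorname{Re}\big(h_1(a)e^{\pi\mathrm it/r}\big).
$$

We claim that $h_1(a)\ne0$ for every $a\ne0$. Otherwise the $r$th cyclotomic polynomial divides $\sum_{k=0}^{r-1}\wt(\alpha^ka)X^k$ in $\mathbb Z[X]$, so the latter polynomial, reduced modulo $2$, vanishes at $\alpha^{-1}$. The parity of $\wt(x)$ is a nonzero $\ff_2$-linear function of $x$, so it equals $\Tr(bx)$ for some $b\ne0$. Hence
$$
0=\sum_{k=0}^{r-1}\Tr(ba\alpha^k)\alpha^{-k}=\sum_{l=0}^{s-1}(ba)^{2^l}\sum_{k=0}^{r-1}\alpha^{k(2^l-1)}=r\,ba=ba .
$$
Here the inner sums with $l>0$ vanish because $\alpha$ has degree $s$ over $\ff_2$, and the last step holds because $r$ is odd. This contradiction proves the claim.

Let $\Omega_0$ be the set of nonzero $a$ at which $h_0$ takes its least value $\bar h$. It is a union of orbits of $\langle\alpha\rangle$. Put $\Gamma_t=\max_{a\in\Omega_0}(-g_t(a))$, so that $f_t^*=2^t\bar h-\lambda^t(\Gamma_t+o(1))$. We have $h_1(\alpha a)=\omega h_1(a)$. Therefore $g_{t+2}(a)=g_t(\alpha a)$, and $\Gamma_t$ depends only on the parity of $t$. On each orbit, $g_t$ sums to zero and, by the claim, is not identically zero. So $\Gamma_t>0$.

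Choose the parity of $t$ so that $\Gamma_t\ge\Gamma_{t+1}$. Since $0<2\cos(2\pi/r)<\lambda$, every $a\in\Omega_0$ satisfies
\begin{align*}
g_t(a)+g_t(\alpha a)&=\lambda g_{t+1}(a)\ge-\lambda\Gamma_t,\\
g_t(a)+g_t(\alpha^2a)&=2\cos(2\pi/r)\,g_t(\alpha a)\ge-\lambda\Gamma_t .
\end{align*}
Thus $f_t(a)+f_t(\alpha^ka)-2f_t^*\ge\lambda^t((2-\lambda)\Gamma_t-o(1))$ for $a\in\Omega_0$. For every other nonzero $a$, this difference is at least a positive constant times $2^t$.
\end{proof}

Let $t$ be as in Lemma~\ref{lm:fourier}, and put $\Delta=c_0\lambda^t\le f_t^*$. Let $n_0=2^{t+2}$ and $\cB=\{n_0-3,n_0-2,n_0-1\}$. This set is decreasing. It is standard by Lemma~\ref{lm:basic}(iii), because every smaller index can be turned into $n_0-3$, which has digits $1^t01$, by the changes $0\to1$ and $01\to10$. The codewords are the Kronecker products of the last row of $\bG_{2^t}$ with the vectors $(a_0,a_1,a_2,a_3)$ satisfying
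$$
a_0+\alpha a_1+\alpha a_2+\alpha^2a_3=0 .
$$
The binary image of such a codeword has weight $\sum_kf_t(a_k)$. Let $J$ be the set of positions congruent to $0$ or $3$ modulo $4$.

The codewords that vanish on $J$ come from the vectors $(0,a,a,0)$. They have $u_{n_0-3}=a$, and their least nonzero binary weight is $2f_t^*$. Every other solution has either at least three nonzero entries, or two nonzero entries of the form $a,\alpha^ka$ with $k\in\{1,2\}$. By Lemma~\ref{lm:fourier}, the binary weight of its codeword is at least $2f_t^*+\Delta$.

Write $L(x)=\prod_jL_j(x_j)$. If $x$ has binary weight $k$, then $\bE\sqrt{L(x)/L(0)}=z^k$. No frozen index follows an information index, so each of the three decisions of an admissible message keeps at least a fraction $1/(2q^2)$ of the remaining likelihood. Hence an admissible codeword satisfies $L(x)\ge(2q^2)^{-3}L(0)$. By Markov's inequality, and by \eqref{eq:zeta} together with $M_i(0)\ge L(0)$, we obtain
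\begin{equation}\label{eq:up}
\psi+\zeta_{n_0-2}+\zeta_{n_0-1}=O(z^{2f_t^*+\Delta}),\qquad \zeta_{n_0-3}=O(z^{2f_t^*}).
\end{equation}

Next, apply \eqref{eq:two} to the zero codeword and a codeword of binary weight $2f_t^*$ that vanishes on $J$. Under the tilted distribution $Q$, their log-likelihood ratio is a sum of $2f_t^*$ independent, identically distributed terms. These terms are symmetric about zero. They have finite variance, since $\sqrt{xx'}\log^2(x/x')=O(x+x')$. The two codewords differ in $u_{n_0-3}$, so
\begin{equation}\label{eq:down}
P_{n_0-3}\ge z^{2f_t^*}e^{-O(2^{t/2})}=z^{2f_t^*+o(\Delta)},
\end{equation}
where we used $\lambda>\sqrt2$. For $n=n_0$, we have $\SER_j\le\psi$ on $J$, $\SER_{\max}\ge P_{n_0-3}/n$, and $\Delta=\Theta(n^\theta)$. This proves part (a).

For part (b), choose $t=\beta m+O(1)$ of the correct parity, and put $d=m-t-2$. Then $\Delta=\Theta(n^{\beta\theta})$. Let
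$$
\delta=z^{2f_t^*+\Delta/2},\qquad \cA=\cA_n(\delta)\cup\cB^* .
$$
The set $\cA$ is decreasing. By \eqref{eq:low} and \eqref{eq:up}, for large $n$ every index of $\cB^*$ other than $(n_0-3)2^d$ lies in $\cA_n(\delta)$. The rate tends to $I(W)$ by \eqref{eq:rate}, and the block error probability is at most $n\delta+3^d\zeta_{\cB}=e^{-\Omega(n^\beta)}$. By Lemma~\ref{lm:embed}, \eqref{eq:up} and \eqref{eq:down}, half of the positions have SER at most $n^{O(1)}z^{2f_t^*+\Delta/2}$, whereas $\SER_{\max}\ge z^{2f_t^*+o(\Delta)}$. This proves Theorem~\ref{thm:image}.

\section{The connection to \cite{LYH}}\label{sect:4}

The proof in \cite{LYH} combines a symmetry of the decoder with a symmetry of the noise. Lemma~\ref{lm:flip} shows that the first is always present. By Theorems~\ref{thm:main} and~\ref{thm:image}, it does not by itself make the SERs even approximately equal. If we also drop the assumption $z_{\min}(W)>0$ of Theorem~\ref{thm:limit}, then all the errors can fall on $\sqrt n$ positions.

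\begin{proposition}
Let $s\ge3$, and let $W$ add noise that is uniform on $\ff_p\subset\Fq$. For $n=4^t$, there are standard decreasing information sets, with rates tending to $I(W)=1-1/s$, for which $\sqrt n$ symbols have SER $1-1/p$ and all other symbols have SER $0$.
\end{proposition}

\begin{proof}
We use the original coordinates. Let $i_t$ have digits $(01)^t$, and let $v=(0,1,-1,0)$. Since $v\bG_4=v$, the word $v^{\otimes t}$ is its own message, and its first nonzero entry is at $i_t$.

We claim that the words in $\ff_p^n$ whose message vanishes before $i_t$ are exactly the $\ff_p$-multiples of $v^{\otimes t}$. Let $x^0,\dots,x^3$ be the quarters of such a word. The first quarter of its message is zero, so $x^0-\alpha(x^1+x^2)+\alpha^2x^3=0$. As $1,\alpha,\alpha^2$ are independent over $\ff_p$, we get $x^0=x^3=0$ and $x^2=-x^1$. Then $x^1$ encodes the second quarter of the message, and the claim follows by induction.

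For every $i$, the values of $u_i$ over all words in $\ff_p^n$ with $u_{[0:i-1]}=0$ form an $\ff_p$-subspace $U_i$. The channel $W_i^{(n)}$ reveals exactly $u_i$ modulo $U_i$, so $\zeta_i=|U_i|-1$. By the claim, $\zeta_{i_t}=p-1$, and $\zeta_i=0$ for $i>i_t$. Hence $\cA_n(0)\cup\{i_t\}$ is standard and decreasing, and its rate tends to $I(W)$ by \eqref{eq:rate}. The decoder is correct before $i_t$, guesses among $p$ values at $i_t$, and then follows the unique consistent word. So $\hat x$ is a uniformly random $\ff_p$-multiple of $v^{\otimes t}$, which has weight $\sqrt n$.
\end{proof}

In this example, the block error probability does not tend to zero. In Theorems~\ref{thm:main}(b) and~\ref{thm:image}(b) it does, but a few indices have been added to a standard set. We do not know how large $\SER_{\max}/\SER_{\min}$ can be for unmodified standard codes at a fixed rate below capacity. For binary image channels, we have not treated $q=4$, and for fixed $q$ a gap remains between the exponents $\theta/2$ and $1/2$. Finally, Theorems~\ref{thm:equal} and~\ref{thm:main} characterize the groups $H$ that guarantee equal SERs. Characterizing the individual channels with this property remains open.

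\appendix

\begin{proof}[Proof of Lemma~\ref{lm:basic}]
The arguments are those used for binary channels in \cite{Arikan09,Bardet16,Schurch16}. The channels $V^\pm$ are symmetric by \cite[Lemma~10]{Mori14}.

We begin with (iii). Given an output $y$ of $V$, draw $v$ uniformly, draw $y_1\sim V(\cdot|v)$, and output $(\sigma_{\alpha v}(y),y_1)$. This simulates $V^-$. Keeping only $y_1$ turns $V^+$ into $V$. The matrix $\bG_4$ is unchanged when we exchange rows $1,2$ and columns $1,2$. So $V^{-+}:u_1\mapsto(y_{[0:3]},u_0)$ is the channel $u_2\mapsto(y_{[0:3]},u_0)$ with $y_1$ and $y_2$ exchanged. The last assertion of (iii) follows because both transforms preserve degradation, and degradation does not decrease $Z_V(a)$.

The identity in (i) is immediate from the definition, and the inequality follows from (iii).

For (ii), the identity in (i) gives $\zeta(V^+)\le\zeta(V)^2$. Subadditivity of the square root gives
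$$
Z_{V^-}(a)\le\sum_{b\in\Fq}Z_V(a+\alpha b)Z_V(b).
$$
Summing over $a\ne0$, we get $\zeta(V^-)\le(1+\zeta(V))^2-1$, which is at most $3\zeta(V)$ when $\zeta(V)\le1$. Induction on the number of transforms now proves (ii).
\end{proof}

\end{document}
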